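# Which LLM for Which Query? A Width Criterion for Routing Among Continually Finetuned Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In online model selection, the selected model answers a query and is then finetuned on it. Rising bandits describe this loop by one learning curve per model. That description fails once the selection depends on the query, because the routing rule then decides what each model converges to.

We study regret against a class $\Pi$ of routing rules, with i.i.d. queries and a known horizon $T$. The pool contains one frozen model and black-box trainable models that are never reset or copied. Each trainable model has bounded capacity and fits its $n$ accumulated examples up to error $O(n^{-\beta})$, where $0<\beta\le1/2$. We exclude the trivial classes, in which no trainable model can be assigned two different non-null sets of queries. Let $w$ be the largest number of pairwise non-nested sets that $\Pi$ can assign to one trainable model. For every finite $\Pi$, we prove that the minimax regret is
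$$\Theta\big(T^{\,1-1/(w+1/\beta)}\big),$$
with constants depending on the class. For arbitrary $\Pi$, regret $O(T^{1-c})$ is achievable for some $c>0$ if and only if $w$ is finite. We also determine the rate for linear routers under uniform queries and, when $\beta\le1/3$, the exponent for continuous thresholds. Finally, no agent that ignores the horizon has worst-case regret $O(T^{1-c})$.

## 1 Introduction

Xia et al. [1] ask how an organization should choose online between an API-based LLM and local LLMs that improve with finetuning. In their protocol, the selected model is scored on a document and then finetuned on that document. They model its reward as a function of the number of times it has been selected, first increasing and then converging to a plateau.

Their selection does not depend on the document. Much of the appeal of a pool of LLMs, however, lies in dividing the work, for instance by sending easy queries to a small model [2]. When such routing is combined with the finetuning loop, a model no longer has a single plateau. It has one for each set of queries that might be assigned to it. Testing one assignment also trains the model on data that are wrong for the next. This raises a basic question: *which classes of routing rules can be learned while the routed models are learning, and at what cost?*

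For models that keep fitting all their past data, the answer depends on how the assigned sets are ordered by inclusion. A model trained on $A$ can be moved cheaply to a superset of $A$ by supplying the missing queries. Moving it to any other set requires diluting the old data, which multiplies the size of the training set. Dilworth's theorem counts the dilutions that suffice, and we show that no strategy can do better.

For example, take one local model and $\beta=1/2$. Choosing among any fixed number of at least two nested assignments has regret $\Theta(T^{2/3})$. Choosing between just two non-nested assignments has regret $\Theta(T^{3/4})$. Choosing any subset of five topics has regret $\Theta(T^{11/12})$. With frozen models, all three problems have regret $O(\sqrt T)$ [3].

Our contributions, for nontrivial classes in the setting of Section 3, are as follows.

- We propose the algorithm Chain-ETC and prove a matching lower bound. Every finite class of width $w$ has minimax regret $\Theta(T^{1-1/(w+1/\beta)})$, with no logarithmic gap.
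- We prove that an arbitrary class admits regret $O(T^{1-c})$ exactly when its width is finite. Finite VC dimension is not sufficient.
- We analyze two infinite classes under uniform queries. Continuous thresholds have regret $\widetilde\Theta(T^{1-1/(2+1/\beta)})$ when $\beta\le1/3$. Homogeneous linear routers in $\mathbb R^d$, $d\ge2$, have regret $\Theta(T/(\ln T)^{1/(d-1)})$.
- We prove that a worst-case bound $O(T^{1-c})$ requires knowledge of the horizon.

## 2 Related Work

### 2.1 Online Model Selection

Rested bandits with improving arms are studied in [4, 5, 6] and applied to LLMs in [1]. Fiandri et al. [7] give lower bounds for concave curves. Amichay and Mansour [8] obtain the rate $T^{4/5}$ for linear curves and show that the horizon must be known. Latypov et al. [9] manage self-learning experts with known convergence rates. With one update per round and rate $n^{-\beta}$, their regret is $\widetilde O(T^{1-\beta})$, which is the value of our formula at $w=0$. In all these works the agent controls how much data a model receives, but not its distribution.

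### 2.2 Routing and Steering

Contextual bandits over a finite rule class have regret $O(\sqrt{KT\ln|\Pi|})$ when rewards do not react to past routing [3]. Learned routers [2, 10] likewise choose among fixed models. Learning to defer [11] lets a model specialize to its assigned queries, but trains it jointly with the router, offline.

The closest technical precedent is due to Brown, Schneider and Vodrahalli [12]. They simulate $Q$ best-response queries against a no-regret learner in a number of rounds exponential in $Q$. They also exhibit a game in which exponential time is necessary against a mean-based learner [13]. We borrow their idea of outweighing a learner's history by geometrically growing phases. To our knowledge, the role of nested training sets, the exact exponents and the width criterion are new.

## 3 Problem Formulation

### 3.1 Online Model Selection with Queries

There are models $0,1,\dots,K$. Model $0$ is frozen, like the zero-shot API model in the experiments of [1], and the others are trainable. Queries come from a probability space $(\mathcal X,p)$. Model $i$ has a countable set $H_i$ of measurable *profiles* $h:\mathcal X\to[0,1]$, where $h(x)$ is the expected reward of one parameter setting on query $x$. The set $H_0$ is a singleton. Each round $t=1,\dots,T$ has three steps.

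**Model Selection.** A query $x_t\sim p$ is drawn independently of the past. The agent sees it and selects a model $I_t$.

**Reward Observation.** The agent receives $X_t\in[0,1]$ with conditional mean $h_{I_t,t}(x_t)$. The current profiles $h_{i,t}\in H_i$ are determined before $x_t$ is drawn.

**Model Finetuning.** If $I_t\ne0$, the selected model is finetuned on this query. Models are never reset or copied.

Let $D_{i,t}$ be the counting measure of the queries sent to model $i$ before round $t$. Write $D(h)=\int h\,dD$ and $|D|=D(\mathcal X)$. All other integrals are with respect to $p$. Fix $\nu\ge1$ and $\beta\in(0,1/2]$, and put $q=1/\beta$.

**Assumption 1 (Convergence).**

(a) *Fit.* Under every agent, with probability at least $1-1/T$, for all $i$ and $t\le T$,
$$D_{i,t}(h_{i,t})\ge\sup_{h\in H_i}D_{i,t}(h)-\nu|D_{i,t}|^{1-\beta}.$$

(b) *Capacity.* For all $i$ and $n$, with i.i.d. $x_k\sim p$ and independent uniform signs $\sigma_k$,
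$$\mathbb E\sup_{h\in H_i}\Big|\sum_{k\le n}\sigma_kh(x_k)\Big|\le\nu n^{1-\beta}.$$

An instance satisfying Assumption 1 is *admissible*. For example, Azuma's inequality and a union bound show that empirical risk minimization over finite classes is admissible with $\beta=1/2$ and $\nu=O(\sqrt{\ln(2KT\max_i|H_i|)})$.

### 3.2 Regret and Width

Let $\Pi$ be a class of measurable rules $\pi:\mathcal X\to\{0,\dots,K\}$. The plateau of model $i$ on a set $A$, and the converged value of a rule, are
$$v_i(A)=\sup_{h\in H_i}\int_Ah,\qquad V(\pi)=\sum_{i=0}^Kv_i(\pi^{-1}(i)).$$
With $V^*=\sup_{\pi\in\Pi}V(\pi)$, the regret is
$$R(T)=TV^*-\mathbb E\sum_{t=1}^TX_t .$$
The agent knows $p,\Pi,T,\beta,\nu$, but not the sets $H_i$ or the finetuning procedures. It may route by rules outside $\Pi$. The minimax regret over admissible instances is denoted by $R^*(T)$.

We identify sets that differ by a null set. The *territories* of a trainable model $i$ are the non-null sets $\pi^{-1}(i)$ with $\pi\in\Pi$, ordered by inclusion. **Throughout, $\Pi$ is nontrivial:** some trainable model has at least two territories. The constant rules, which give the setting of [1], form a trivial class.

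**Definition 1.** The *width* $w\in\{1,2,\dots,\infty\}$ of $\Pi$ is the supremum of the sizes of families of pairwise incomparable territories of a single trainable model.

Thresholds on one score have width $1$. Arbitrary unions of $S$ disjoint topics have width $\binom S{\lfloor S/2\rfloor}$ by Sperner's theorem. Intervals in $[0,1]$ under the uniform law have infinite width, although their VC dimension is $2$.

## 4 Proposed Method

### 4.1 Chain-ETC Algorithm

Dilworth's theorem [14] states that a partially ordered set of finite width $w$, whether finite or infinite, is a union of $w$ chains. Chain-ETC explores such chains one at a time and then commits to a rule. To *offer* a set $B$ to model $i$ means to send it the query exactly when $x_t\in B$. During exploration, all remaining queries go to model $0$.

> **Algorithm 1: Chain-ETC**
>
> **Input:** a finite $\Pi'\subseteq\Pi$, an integer $\rho\ge2$, and for each trainable model at most $w$ chains of at most $\ell$ sets each.
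>
> **Initialize:** $m=\rho^2$ and $L_k=\rho^{k-1}\max\{\lceil\rho^q\rceil,\ell m\}$.
>
> 1. Send $m$ queries to model $0$. For $\pi\in\Pi'$, let $\hat v_0(\pi)$ be the average of $X_t\mathbf 1\{\pi(x_t)=0\}$.
> 2. For each $i\ge1$ and $k=1,2,\dots$, take the $k$-th chain $A_1\subset A_2\subset\cdots$ of model $i$. Set $A_0=\emptyset$ and $L=L_k$. For $j=1,2,\dots$:
>    - offer $A_j\setminus A_{j-1}$ for $L$ rounds;
>    - offer $A_j$ for $m$ rounds, and let $\hat v_i(A_j)$ be the average of $X_t\mathbf 1\{x_t\in A_j\}$ over these rounds;
>    - increase $L$ by $m$.
> 3. Until round $T$, follow a rule $\hat\pi\in\Pi'$ maximizing $\hat V(\pi)=\hat v_0(\pi)+\sum_{i\ge1}\hat v_i([\pi^{-1}(i)])$. Here $[A]$ is a member of model $i$'s chains minimizing $p(A\triangle[A])$, and null sets contribute $0$.

#### 4.1.1 Chain Exploration

If a model has been offered $B_1,\dots,B_{t-1}$, its *exposure* is $\chi=\sum_{\tau<t}\mathbf 1_{B_\tau}$. Its *shortfall* on $A$ is $\Delta_{i,t}(A)=v_i(A)-\int_Ah_{i,t}\in[0,1]$. The shortfall is small whenever the exposure is close to a large multiple of $\mathbf 1_A$.

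**Proposition 1.** *Suppose that the sets offered to model $i$ before round $t\le T$ are deterministic and that $\chi\le U$. For every set $A$ and every $L>0$,*
$$\mathbb E\,\Delta_{i,t}(A)\le\frac{\|\chi-L\mathbf 1_A\|_1+9\nu U^{1-\beta}}{L}+\frac1T .$$

While $A_j$ is evaluated, the exposure created by the current chain is exactly a multiple of $\mathbf 1_{A_j}$. Only earlier chains contribute to the mismatch, and the factor $\rho$ dilutes them.

#### 4.1.2 Commitment

When the algorithm commits, the models still hold their exploration data. The total damage caused by these data is only linear in their size.

**Proposition 2.** *Suppose that model $i$ holds $n_0$ examples at a fixed round, and is afterwards always offered one set $A$ determined by the history up to that round. The expected sum of $\Delta_{i,t}(A)$ over the remaining rounds is at most $5\,\mathbb En_0+42\nu T^{1-\beta}$.*

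Both propositions are proved in Appendix A.

### 4.2 Regret Upper Bound of Chain-ETC

**Theorem 1.** *Let $\Pi$ have finite width $w$. With suitable inputs, Chain-ETC satisfies the following on every admissible instance.*

*(a) If $\Pi$ is finite and its longest chain of territories has $\ell$ sets, then for an absolute constant $C$,*
$$R(T)\le CK\Big(\ell^2+\nu+\sqrt{\ln(4K|\Pi|)}\Big)\,T^{1-1/(w+q)}.$$

*(b) For arbitrary $\Pi$, with $C_{K,w}$ depending only on $K$ and $w$,*
$$R(T)\le C_{K,w}\big(\nu+\sqrt{\ln T}\big)\,T^{1-1/(w+1+\max\{q,3\})}.$$

**Remark.** Accuracy $1/\rho$ requires $\rho^q$ examples in the first chain, and each further chain multiplies this number by $\rho$. Balancing $\rho^{q+w-1}$ against $T/\rho$ gives the exponent in (a). The proof is in Appendix B.

### 4.3 Regret Lower Bound

**Theorem 2.** *For every integer $k$ with $1\le k\le w$, there is $c>0$, depending only on $\Pi,p,k$, such that for all $T$,*
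$$R^*(T)\ge c\,T^{1-1/(k+q)}.$$
*The bound holds with noiseless rewards and with a single model that actually learns, by penalized empirical risk minimization over a finite class. It also holds if the agent sees every current profile in full and may skip finetuning on any query.*

Theorems 1 and 2 give our main result.

**Corollary 1.** *Fix $p,\beta,\nu$ and a nontrivial class $\Pi$. If $\Pi$ is finite, then*
$$R^*(T)=\Theta\big(T^{1-1/(w+1/\beta)}\big).$$
*For arbitrary $\Pi$, we have $R^*(T)=O(T^{1-c})$ for some $c>0$ if and only if $w<\infty$.*

**Remark.** The proof of Theorem 2, in Appendix C, hides one specialist profile behind each of $k$ territories. A specialist appears only when the training data closely match its territory. The agent cannot reveal all of them early, and revealing one late rules out a return to the others.

Proposition 2 with $n_0=0$ shows that following $\pi$ from the first round earns $TV(\pi)-O(K\nu T^{1-\beta})$. Hence Corollary 1 also holds for policy regret, where the comparator rule has to train its own models.

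## 5 Case Studies

This section treats two infinite classes and the role of the horizon. The proofs are in Appendix D.

### 5.1 Threshold Routers

Let $K=1$, let $p$ be uniform on $[0,1]$, and let $\Pi$ consist of the rules that send $[0,s]$ to the local model, for $s\in[0,1]$.

**Theorem 3.** *For threshold routers, $R^*(T)=\Omega(T^{1-1/(q+2)})$. If $\beta\le1/3$, this is tight up to a factor $O(\sqrt{\ln T})$.*

Thus the exact formula of Corollary 1 does not extend to all infinite classes, and the additional $1$ in Theorem 1(b) is necessary.

### 5.2 Linear Routers

Let $K=1$ and $d\ge2$, and let $p$ be uniform on the unit sphere of $\mathbb R^d$. Let $\Pi$ consist of the rules that send a hemisphere $\{x:\langle u,x\rangle\ge0\}$ to the local model.

**Theorem 4.** *For linear routers and fixed $d,\beta,\nu$, we have $R^*(T)=\Theta\big(T/(\ln T)^{1/(d-1)}\big)$.*

### 5.3 Unknown Horizon

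Restarting the agent does not restart the models, so the doubling trick is unavailable. No other device can replace it.

**Theorem 5.** *For every nontrivial $\Pi$ and every $c>0$, no agent that is independent of $T$ has worst-case regret $O(T^{1-c})$ over admissible instances.*

## 6 Conclusion

For black-box models that fit all their accumulated data, the width of the routing class decides whether polynomially sublinear regret is possible, and it gives the exact exponent for finite classes. This is a reason to design routers with nested territories.

The results are worst-case statements. Our upper bounds use a frozen model, and procedures that forget old data need not satisfy Assumption 1. For general infinite classes of finite width, we locate the denominator in the exponent only between $w+q$ and $w+1+\max\{q,3\}$.

# Appendix

Appendix A proves the two propositions. Appendices B and C prove the upper and lower bounds, and Appendix D treats the case studies. Besides symmetrization, we use two standard facts [15, 16].

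**(F1)** Suppose that each of $Z_1,\dots,Z_N$ is an average of $m$ martingale differences with conditional ranges of length at most $1$. Then $\mathbb E\max_j|Z_j|\le\sqrt{\ln(2N)/(2m)}$. In particular, $N$ functions with values in $[-1,1]$ satisfy $\mathbb E\max_f|\sum_{k\le n}\sigma_kf(x_k)|\le\sqrt{2n\ln(2N)}$.

**(F2)** A class of sets of VC dimension $d'\ge1$ satisfies $\mathbb E\sup_A|\sum_{k\le n}\sigma_k\mathbf 1_A(x_k)|\le C\sqrt{d'n}$.

## A Theoretical Analysis

In this section we drop the model index.

### A.1 Proof for Chain Exploration

Put $\Gamma=\sup_h|D_t(h)-\int h\chi|$. We first show, by the classical Poissonization argument [16], that
$$\mathbb E\Gamma\le4\nu U^{1-\beta}.\tag{1}$$
Let $Y_\tau=(\sigma_\tau\mathbf 1_{B_\tau}(x_\tau)h(x_\tau))_{h\in H}$, with the supremum norm. Symmetrization gives $\mathbb E\Gamma\le2\mathbb E\|\sum_\tau Y_\tau\|$.

Take independent copies $Y_{\tau,1},Y_{\tau,2},\dots$ of $Y_\tau$ and independent variables $N_\tau\sim\mathrm{Poisson}(1)$. Put $S=\sum_\tau\sum_{j\le N_\tau}Y_{\tau,j}$. Given all $Y_{\tau,1}$, the mean of $S$ is $(1-e^{-1})\sum_\tau Y_{\tau,1}$. Jensen's inequality therefore gives $\mathbb E\|\sum_\tau Y_\tau\|\le2\mathbb E\|S\|$.

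The vector $S$ is a randomly signed sum over a Poisson process of intensity $\chi p$. Adding an independent signed sum of intensity $(U-\chi)p$ cannot decrease its expected norm. The result is a signed sum over $N\sim\mathrm{Poisson}(U)$ independent points with law $p$. Assumption 1(b) and concavity give $\mathbb E\|S\|\le\nu\,\mathbb EN^{1-\beta}\le\nu U^{1-\beta}$, which proves (1).

*Proof of Proposition 1.* On the event of Assumption 1(a), every $h\in H$ satisfies
$$L\int_A(h-h_t)\le\|\chi-L\mathbf 1_A\|_1+\int(h-h_t)\chi\le\|\chi-L\mathbf 1_A\|_1+2\Gamma+\nu|D_t|^{1-\beta}.$$
Off that event the shortfall is at most $1$. Take the supremum over $h$ and then expectations, using (1) and $\mathbb E|D_t|\le U$. ∎

### A.2 Proof for Commitment

*Proof of Proposition 2.* Let $D^0$ be the old data. For real $s\ge0$, define
$$G(s)=\sup_{h\in H}\Big[D^0(h)-s\Big(v(A)-\int_Ah\Big)\Big].$$
This function is nonincreasing and takes values in $[0,n_0]$.

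After $s\ge1$ further rounds, let $h'$ be the profile, $\Delta_s$ its shortfall, and $D'$ the new data. Put $\Gamma_s=\sup_h|D'(h)-s\int_Ah|$. On the event of Assumption 1(a),
$$D^0(h')-s\Delta_s\ge G(s)-\xi_s,\qquad\text{where }\xi_s=\nu(n_0+s)^{1-\beta}+2\Gamma_s .$$
The definition of $G$ also gives $D^0(h')-\frac s2\Delta_s\le G(s/2)$. Subtracting,
$$\Delta_s\le\frac2s\big(G(s/2)-G(s)\big)+\frac{2\xi_s}{s}.\tag{2}$$
Over $2^j\le s<2^{j+1}$, the first term sums to at most $2(G(2^{j-1})-G(2^{j+1}))$. Its total is therefore at most $4n_0$.

Conditionally on the old history, (1) gives $\mathbb E\xi_s\le10\nu s^{1-\beta}$ for $s\ge n_0$. Over $\max\{n_0,1\}\le s\le T$, the second term of (2) thus contributes at most $20\nu\sum_{s\le T}s^{-\beta}\le40\nu T^{1-\beta}$. The earlier rounds contribute at most $n_0+1$. Failure of the event in Assumption 1(a) contributes at most $1$ in expectation. Adding these bounds proves the claim. ∎

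## B Proof for Regret Upper Bound

Suppose that $2\le\rho\le T^\beta$, and that $p(A\triangle[A])\le\eta$ for every territory $A$ of a rule in $\Pi'$.

**Exploration length.** Within chain $k$, the variable $L$ stays between $L_k$ and $L_k+\ell m\le2L_k$. The chain takes at most $2\ell L_k$ rounds. Exploration therefore takes $T_0\le m+4K\ell L_w\le5K\ell L_w$ rounds. If $T_0\ge T$, bound (3) below is trivial, so assume $T_0<T$.

**Bias.** By induction along chain $k$, its own exposure after $s$ rounds of evaluating $A_j$ is $(L+s)\mathbf 1_{A_j}$ almost everywhere. Earlier chains add at most $\sum_{k'<k}2L_{k'}\le4L_k/\rho$ pointwise, and the total exposure is at most $4L_k$. Apply Proposition 1 with level $L+s\ge L_k\ge\rho^q$. In every evaluation round,
$$\mathbb E\Delta_{i,t}(A_j)\le\frac4\rho+36\nu L_k^{-\beta}+\frac1T\le\frac{41\nu}\rho .$$

**Selection.** Each $\hat v_i(A)$ equals $v_i(A)$, minus an average of nonnegative shortfalls, plus an average of $m$ martingale differences. The same holds for $\hat v_0(\pi)$, with zero shortfall. Let $Z$ be the largest absolute martingale average among the at most $2K|\Pi'|$ estimates used in Step 3. By (F1), $\mathbb EZ\le\sqrt{\ln(4K|\Pi'|)}/\rho$.

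Since $|v_i(A)-v_i(B)|\le p(A\triangle B)$, we have $\hat V(\hat\pi)\le V(\hat\pi)+K\eta+(K+1)Z$. For a fixed best rule $\pi'$ of $\Pi'$,
$$\mathbb E\hat V(\pi')\ge V(\pi')-K\eta-(K+1)\mathbb EZ-41K\nu/\rho .$$
As $\hat V(\hat\pi)\ge\hat V(\pi')$, it follows that
$$\mathbb E[V(\pi')-V(\hat\pi)]\le2K\eta+2(K+1)\mathbb EZ+41K\nu/\rho .$$

**Commitment.** After round $T_0$, the conditional regret in round $t$ is $V^*-V(\hat\pi)+\sum_{i\ge1}\Delta_{i,t}(\hat\pi^{-1}(i))$. By Proposition 2, the shortfalls total at most $5T_0+42K\nu T^{1-\beta}$ in expectation. Since $T^{1-\beta}\le T/\rho$,
$$R(T)\le T\big(V^*-V(\pi')\big)+CK\Big[\ell L_w+\eta T+\big(\nu+\sqrt{\ln(4K|\Pi'|)}\big)\frac T\rho\Big].\tag{3}$$

In both parts below, the claim is trivial if the stated $\rho$ is smaller than $2$.

*Proof of Theorem 1(a).* Take $\Pi'=\Pi$, the chains given by Dilworth's theorem, and $\rho=\lfloor T^{1/(w+q)}\rfloor$. Then $\eta=0$. Since $q\ge2$, we have $\ell L_w\le2\ell^2\rho^{w+q-1}\le2\ell^2T/\rho$. Substitute in (3). ∎

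*Proof of Theorem 1(b).* Let $\bar q=\max\{q,3\}$ and $\rho=\lfloor T^{1/(w+1+\bar q)}\rfloor$. Partition each model's territories into at most $w$ chains. Within each chain, group the sets by the value of $\lceil\rho\,p(A)\rceil$ and keep one set from each group. Sets in one group are nested, so they differ in measure at most $1/\rho$. We may therefore take $\ell=\rho$ and $\eta=1/\rho$.

Call two rules equivalent if, for every trainable model, their assigned sets lie in the same group or are both null. Let $\Pi'$ contain one rule from each equivalence class, so that $|\Pi'|\le(w\rho+1)^K$. Equivalent rules disagree on measure at most $K/\rho$, so $V^*-V(\pi')\le K/\rho$. Finally, $\ell L_w\le2\rho^{w+\bar q}\le2T/\rho$. Substitute in (3). ∎

## C Proof for Regret Lower Bound

### C.1 The Instances

Fix territories $A_1,\dots,A_M$ of one trainable model, with $M\ge2$ and $p_j=p(A_j)\ge a>0$. For parameters $\gamma\in(0,1]$ and $\rho\ge2$, set
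$$g=\frac a2,\qquad\delta=\frac{a\gamma}{8\rho},\qquad n_{\min}=\Big(\frac{4\rho}\gamma\Big)^q .$$
For $\theta\in[0,2\delta]^M$, define the *specialists* $f_j$ and the *generalists* $f_{jk}$, for all $j,k\le M$, by
$$f_j=\frac{g+\theta_j}{p_j}\mathbf 1_{A_j}-\mathbf 1_{A_j^c},\qquad f_{jk}=\frac g{p_j}\Big(\mathbf 1_{A_j\cap A_k}+\frac{p(A_j\setminus A_k)}{p_j}\mathbf 1_{A_j}\Big).$$
All these functions take values in $[-1,1]$. Their positive parts satisfy
$$\int f_j^+=g+\theta_j,\qquad\int f_{jk}^+=g.\tag{4}$$

Let $\kappa\ge1$ be such that $\mathbb E\sup_f|\sum_{s\le n}\sigma_sf(x_s)|\le\kappa\sqrt n$ for all $n$ and $\theta$. By (F1), one valid choice is $\kappa=\sqrt{2\ln(2M^2+2M)}$. Put $\lambda=1/(2\kappa)$.

The chosen model has the profiles $\frac12+\lambda f$. Every other model has the single profile $\frac12$. Rewards equal their means. Given data $D$ of size $n$, the chosen model uses the function that maximizes
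$$D(f)-n^{1-\beta}\mathbf 1\{f\text{ is a specialist}\}.$$
Ties are broken in a fixed order, with generalists first. The fit error is always at most $\lambda n^{1-\beta}$, and the capacity is at most $\sqrt n/2+\lambda\kappa\sqrt n=\sqrt n$. The instance is therefore admissible.

Let $\theta(t)=\theta_j$ if specialist $j$ is in use in round $t$, and $\theta(t)=0$ if a generalist is. By (4), no routing earns more than $\frac12+\lambda(g+\theta(t))$ in conditional expectation in that round. A rule with territory $A_j$ has value at least $\frac12+\lambda(g+\theta_j)$. The conditional regret $r_t=V^*-\mathbb E[X_t\mid\text{past}]$ thus satisfies
$$r_t\ge\lambda\big(\max_j\theta_j-\theta(t)\big)\ge0.\tag{5}$$

### C.2 Unlocking a Specialist

Nonempty data $D$ *unlock* $j$ if specialist $j$, with $\theta_j$ set to $2\delta$, scores at least as high as every generalist. This notion does not depend on $\theta$. In every instance, specialist $j$ can be in use only when the current data unlock $j$.

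**Lemma 1.** *Suppose that $D$ has size $n$ and unlocks $j$. Then:*

*(i) $n\ge n_{\min}\ge\rho^q$ and $D(A_j^c)\le\gamma n/(4\rho)$.*

*(ii) If $p(A_j\setminus A_k)\ge\gamma$, then $D(A_j\setminus A_k)\ge\gamma n/4$.*

*(iii) If $p(A_j\setminus A_k)\ge\gamma$ and $D'\ge D$ unlocks $k$, then $|D'|\ge\rho n$.*

*Proof.* Let $y=D(A_j)/p_j\le n/a$. Comparing the specialist with $f_{jk}$ gives
$$2\delta y\ge D(A_j^c)+n^{1-\beta}+\frac g{p_j}\big(p(A_j\setminus A_k)\,y-D(A_j\setminus A_k)\big).\tag{6}$$
For $k=j$ the last term vanishes. Hence $D(A_j^c)$ and $n^{1-\beta}$ are both at most $2\delta y\le\gamma n/(4\rho)$, which proves (i). It also follows that $n=p_jy+D(A_j^c)\le2y$.

If $p(A_j\setminus A_k)\ge\gamma$, then (6) gives $D(A_j\setminus A_k)\ge(\gamma-2\delta/g)y\ge\gamma y/2\ge\gamma n/4$. This proves (ii). Part (iii) follows from
$$\gamma n/4\le D(A_j\setminus A_k)\le D'(A_k^c)\le\gamma|D'|/(4\rho).\qquad∎$$

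Fix an agent. Let $\mathbb P_0$ denote probability in the baseline instance $\theta=(\delta,\dots,\delta)$. Call $j$ *early* if, at the start of some round $t\le T$, it is unlocked by data of size at most $T/\rho$.

**Lemma 2.** *For each $j$, the following hold.*

*(a) Some instance has $R(T)\ge\lambda\delta T\,\mathbb P_0(j\text{ is never unlocked})$.*

*(b) If $p(A_j\setminus A_k)\ge\gamma$ for all $k\ne j$, then some instance has $R(T)\ge\frac12\lambda\delta T\,\mathbb P_0(j\text{ is not early})$.*

*Proof.* Obtain instances $\theta^+$ and $\theta^-$ from the baseline by setting $\theta_j=2\delta$ and $\theta_j=0$. Run all three with the same queries and the same agent randomness. Let $\tau$ be the first round whose starting data unlock $j$, with $\tau=T+1$ if there is none.

Before $\tau$, specialist $j$ is never used, and all other functions are the same in the three instances. By induction, the three histories agree through round $\tau-1$. Hence $\tau$ and the event $E=\{j\text{ is not early}\}$ are common to the three runs.

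Under $\theta^+$, we have $\theta(t)\le\delta$ for $t<\tau$. By (5), $R^+(T)\ge\lambda\delta\,\mathbb E[\tau-1]$, which proves (a).

Now consider $\theta^-$ on the event $E$. If $\tau\le T$, the data at round $\tau$ have size greater than $T/\rho$. By Lemma 1(iii), no $k\ne j$ is unlocked from then on. Thus $\theta(t)=0$ for $t\ge\tau$, while $\max_k\theta_k=\delta$. This gives $R^-(T)\ge\lambda\delta\,\mathbb E[(T-\tau+1)\mathbf 1_E]$. Adding the two bounds yields $R^+(T)+R^-(T)\ge\lambda\delta T\,\mathbb P_0(E)$, which proves (b). ∎

### C.3 Proof of Theorem 2

Set $\rho=2T^{1/(k+q)}$, so that $\rho^{q+k-1}>T/\rho$.

Suppose that $k\ge2$. Take $M=k$ incomparable territories, and let $\gamma=\min_{j\ne j'}p(A_j\setminus A_{j'})>0$. If all $k$ indices are unlocked, Lemma 1(i) and (iii) show that the last of them is first unlocked at size at least $\rho^{q+k-1}$. So the indices cannot all be early, and some $j$ has $\mathbb P_0(j\text{ is not early})\ge1/k$.

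Suppose that $k=1$. Take $M=2$ distinct territories, numbered so that $\gamma=p(A_1\setminus A_2)>0$. By Lemma 1(i), index $1$ is never early.

In both cases, Lemma 2(b) gives an instance with
$$R(T)\ge\frac{\lambda\delta T}{2k}=\frac{\lambda a\gamma}{32k}\,T^{1-1/(k+q)} .$$
Revealing the current profiles does not affect the coupling, since they agree before $\tau$. Skipping finetuning does not affect the proof either, since we used only that the data never shrink and have size at most $T$. ∎

## D Proofs for the Case Studies

For thresholds and hemispheres, every function in Appendix C.1 has the form $c_0+c_1\mathbf 1_A+c_2\mathbf 1_{A\cap A'}$, where $A,A'$ are territories and $|c_0|,|c_1|,|c_2|\le2$. These sets and their pairwise intersections have finite VC dimension. By (F2), we may take $\lambda$ independent of $M$. In D.1 and D.2, $T$ is sufficiently large.

### D.1 Proof of Theorem 3

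The upper bound is Theorem 1(b) with $w=1$. For the lower bound, take
$$M=\lceil T^{1/(q+2)}\rceil,\quad\gamma=\frac1{2M},\quad A_j=\Big[0,\frac12+j\gamma\Big],\quad a=\frac12,\quad\rho=4 .$$
Then $g=1/4$, $\delta=1/(128M)$ and $n_{\min}=(32M)^q$. Let $J$ be the number of indices ever unlocked.

If $\mathbb E_0J\le M/2$, some index is never unlocked with probability at least $1/2$. Lemma 2(a) then gives regret $\Omega(T/M)$, as required. Assume from now on that $\mathbb E_0J>M/2$. We bound the regret in the baseline instance.

Let $u_t$ be the probability, given the past, that round $t$ uses the local model. Since $f\le1$, we have $r_t\ge\lambda(1/4-u_t)$.

An indicator $Y$ with conditional mean $u$ satisfies $\mathbb Ee^{Y-2u}\le1$ and $\mathbb Ee^{u/2-Y}\le1$, conditionally on the past. By Markov's inequality and a union bound, with probability at least $1-1/T$, every time interval $I$ has the following two properties.

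- Each slab $A_j\setminus A_{j-1}$, $j\ge2$, contains at most $2\gamma|I|+4\ln T$ of the queries in $I$.
- If the local model receives $n_I$ queries in $I$, then $\sum_{t\in I}u_t\le2n_I+8\ln T$.

Work on this event. Fix $N=2^bn_{\min}$ with an integer $b\ge0$, and consider the rounds in which $|D|\in[N,2N)$. By Lemma 1(iii), the distinct indices unlocked in these rounds appear in increasing order. Call them $j_1<\dots<j_z$, first appearing in this range at rounds $t_1<\dots<t_z$.

By Lemma 1(i), the slab with index $j_{s+1}$ holds at most $\gamma N/8$ examples at round $t_s$. By Lemma 1(ii), it holds at least $\gamma N/4$ at round $t_{s+1}$. Since $\gamma N\ge64\ln T$, the first property gives $t_{s+1}-t_s\ge N/32$.

The local model receives fewer than $N$ queries in $[t_1,t_z)$, so the second property gives $\sum u_t\le3N$ over that interval. Therefore
$$\sum_{t_1\le t<t_z}r_t\ge\lambda\Big(\frac{(z-1)N}{128}-3N\Big)=\frac{\lambda N(z-385)}{128}.$$
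As $r_t\ge0$, this range contributes at least $\lambda n_{\min}(z-385)/128$ for every $z\ge0$. There are at most $\log_2T$ ranges. They are disjoint in time and contain every unlocking. Summing over them and taking expectations,
$$R(T)\ge\frac{\lambda n_{\min}}{128}\Big(\frac M2-\frac MT-385\log_2T\Big)=\Omega(M^{q+1})=\Omega\big(T^{1-1/(q+2)}\big).\qquad∎$$

### D.2 Proof of Theorem 4

If the normals of two hemispheres make an angle $\alpha$, then $p(A\setminus A')=\alpha/(2\pi)$. In the metric $p(A\triangle A')$, maximal $\varepsilon$-separated families of hemispheres therefore have size $\Theta(\varepsilon^{-(d-1)})$.

**Lower bound.** Choose $M=2\lceil\log_2T\rceil$ hemispheres with $p(A_j\setminus A_k)\ge\gamma$ for all $j\ne k$, where $\gamma=\Omega(M^{-1/(d-1)})$. Take $a=1/2$ and $\rho=2$. By Lemma 1, unlocking $z$ distinct indices requires at least $2^z$ examples, so at most $M/2$ indices are ever unlocked. Some index is then never unlocked with probability at least $1/2$. Lemma 2(a) gives regret at least $\lambda\delta T/2=\Omega(\gamma T)$.

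**Upper bound.** Take a maximal $\varepsilon$-separated family, and join two members when their distance is at most $2\varepsilon$. This graph is connected, because the closed $\varepsilon$-balls around its vertices cover a connected space. Walking around a spanning tree lists an $\varepsilon$-net $A_1,\dots,A_M$, with repetitions, in which consecutive distances are at most $2\varepsilon$ and $M=O(\varepsilon^{-(d-1)})$. Choose $\varepsilon=\Theta((\ln T)^{-1/(d-1)})$ so that $M\le\frac13\log_2T$.

Let $m=\lceil T^{1/3}\rceil$. For $j=1,\dots,M$, offer $A_j$ for $m2^j$ rounds and record the mean reward over the last $m$ of them. Then commit to the hemisphere with the best record. Exploration takes at most $4T^{2/3}$ rounds.

In a recorded round of block $j$, the number $L$ of completed rounds is at least $m2^{j-1}$, and
$$\|\chi-L\mathbf 1_{A_j}\|_1\le\sum_{k<j}m2^k\cdot2\varepsilon(j-k)\le4\varepsilon m2^j\le8\varepsilon L .$$
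Proposition 1 with $U=L$ bounds the expected shortfall by $8\varepsilon+9\nu m^{-\beta}+1/T$.

Each record equals the value of its rule, minus an average shortfall, plus a martingale average. Some listed rule has value at least $V^*-\varepsilon$. By (F1), the selected rule satisfies
$$\mathbb E[V^*-V(\hat\pi)]\le9\varepsilon+9\nu m^{-\beta}+\frac1T+2\sqrt{\frac{\ln(2M)}{2m}}=O(\varepsilon).$$
Proposition 2 now gives $R(T)=O(\varepsilon T+T^{2/3}+\nu T^{1-\beta})=O(\varepsilon T)$. ∎

### D.3 Proof of Theorem 5

Suppose that such an agent exists. We may assume $c\le1/2$. Take distinct territories $A_1,A_2$ of one trainable model, and put $g=\frac12\min\{p(A_1),p(A_2)\}$ and $\gamma=p(A_1\triangle A_2)$. Use the pool of Appendix C.1 with only the two specialists, with $\theta\in[0,g\gamma/2]^2$ and Bernoulli rewards.

At $\theta=0$, the quantity $D(f_1-f_2)$ can take only countably many values. Fix $b\in(0,1)$ different from all of them, and let $Z_t=D_t(f_1-f_2)-b$. The model now uses $f_1$ when $Z_t>0$ and $f_2$ otherwise. Its fit error is at most $\lambda b$, and is zero on empty data. These instances are thus admissible for every $T$, and (5) still holds.

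Suppose that $f_j$ is in use in round $t$ and that $f_k$ is the other specialist. Let $\varphi(x)$ be the conditional probability that query $x$ is sent to this model. Since $|f_j|\ge g$ everywhere,
$$r_t\ge\lambda\int(f_j^+-\varphi f_j)\ge\lambda g\,\|\varphi-\mathbf 1_{A_j}\|_1 .$$
Moreover,
$$\int_{A_j}(f_j-f_k)=\theta_j-\theta_k+\int_{A_1\triangle A_2}|f_k|\ge\frac{g\gamma}2 .$$
Let $Y_t=(f_j-f_k)(x_t)$ if the query is sent to this model, and $Y_t=0$ otherwise. Then $|Y_t|\le2$, its conditional mean is at least $g\gamma/2-2r_t/(\lambda g)$, and $|Z_{t+1}|\ge|Z_t|+Y_t$. Hence, for a martingale $W$ with increments bounded by $4$,
$$|Z_{t+1}|\ge\frac{g\gamma t}2-\frac2{\lambda g}\sum_{s\le t}r_s-|W_t| .$$

A change of profile after round $t$ forces $|Z_{t+1}|\le2$. Apply Markov's inequality to $\sum_{s\le2^{n+1}}r_s$, using the assumed regret bound, and apply Doob's inequality to $W$. The probability of a change at some $t\in[2^n,2^{n+1})$ is then $O(2^{-cn})$, uniformly in $\theta$. So there is a round $t_0$, independent of $\theta$, from which the profile stays fixed with probability at least $7/8$.

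At $\theta=0$, some $f_j$ is in use in round $t_0$ with probability at least $1/2$. Keep $\theta_j=0$ and give the other specialist $\theta_k=\delta$. At $\theta=0$, the variables $Z_1,\dots,Z_{t_0}$ have finitely many possible values, none of them zero. For small $\delta$, the model therefore chooses the same index as at $\theta=0$ on every history of this length, and the Bernoulli means change by $O(\delta)$.

It follows that, for some fixed $\delta>0$, specialist $j$ is in use in round $t_0$ with probability at least $3/8$. It then remains in use forever with probability at least $1/4$. By (5), $R(T)\ge\lambda\delta(T-t_0)/4$ for all $T>t_0$, which contradicts the assumed bound. ∎
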